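# Large Facet Coefficients in the Node-and-Edge k-Partition Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fairbrother and Letchford obtain valid inequalities for the node-and-edge formulation of the *k-partition problem* by projecting inequalities for an edge-only formulation. We ask how complicated such inequalities must be if they are to describe the node-and-edge polytope completely. For each fixed $k\ge3$, the polytope of a fan on $n$ nodes has facets whose edge coefficients, written as coprime integers, reach $2^{\Omega(n)}$. For each fixed $k\ge4$, the same holds for a single cycle. Both bounds are tight up to the constant in the exponent. We deduce that, for fixed $k\ge4$, an arbitrary class of graphs has bounded facet coefficients if and only if its cycles have bounded length. In that case, finitely many inequalities suffice, up to renaming the nodes.

**Keywords:** graph partitioning; polyhedral combinatorics; facet coefficients; circumference.

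## 1 Introduction

In the *k-partition problem* (k-PP), each node of an edge-weighted graph $G=(V,E)$ receives one of $k$ colours, and one minimises the total weight of the monochromatic edges. The problem is $\mathcal{NP}$-hard, and it contains max-cut and graph colouring as special cases.

Chopra and Rao [5] gave two integer programming formulations, one with edge variables only and one with both node and edge variables. The second also accommodates costs for giving particular colours to particular nodes. Its polytope is denoted by $P^{xy}(G,k)$. Fairbrother and Letchford [10] showed that $P^{xy}(G,k)$ is a copy of a face of the edge-only polytope of a larger graph. They used this to convert several known families of inequalities into inequalities for $P^{xy}(G,k)$.

The node-and-edge formulation is intended for sparse graphs. One might therefore hope that projecting a few more families would give complete descriptions for the simplest sparse graphs. Indeed, when $k=2$, edge coefficients $0$ and $\pm1$ suffice for all series-parallel graphs.

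Our main result is that this fails badly for larger $k$. For fixed $k$, the largest edge coefficient needed in a facet is $2^{\Theta(n)}$ on fans when $k\ge3$, and on cycles when $k\ge4$. Both graphs are series-parallel. We also determine, for each fixed $k\ge4$, exactly when bounded coefficients suffice: the graphs must have bounded circumference. For $k=3$, we prove this characterisation for classes of chordal graphs.

Section 2 reviews the literature. Section 3 contains the two lower bounds. Section 4 gives their consequences for projection, the matching upper bound and the characterisation. Section 5 lists some open questions, and two auxiliary proofs appear in the appendices.

Graphs are simple, $n$ is the number of nodes, and $k\ge2$. We write $C_n$ for the cycle on $n$ nodes. The *fan* $F_n$ consists of a path on $n-1$ nodes, called the *rim*, and a *hub* adjacent to all of them. The *circumference* of a graph is the length of a longest cycle, or zero for a forest. A *colouring* is any map $\sigma:V\to\{1,\dots,k\}$. The expression $[\cdot]$ equals 1 if the enclosed statement is true, and 0 otherwise.

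## 2 Literature Review

We recall the projection theorem in Subsection 2.1, complete descriptions in Subsection 2.2, and work on large coefficients in Subsection 2.3.

### 2.1 The polytopes and the projection theorem

A colouring $\sigma$ defines a point $(x,y)$ by
$$x_{vc}=[\sigma_v=c]\quad(v\in V,\ 1\le c\le k),\qquad y_{uv}=[\sigma_u=\sigma_v]\quad(uv\in E).$$
The convex hull of these points is $P^{xy}(G,k)$, and its projection into $y$-space is $P^y(G,k)$.

Let $G^k$ be obtained from $G$ by adding $k$ dummy nodes $d_1,\dots,d_k$, adjacent to each other and to every node of $G$. Take a valid inequality for $P^y(G^k,k)$, delete the terms for edges between dummy nodes, and rename $y_{vd_c}$ as $x_{vc}$. By [10], the resulting *projected* inequality is valid for $P^{xy}(G,k)$, and every facet arises in this way. The coefficients of the edges of $G$ do not change.

The families considered in [10] come from [5, 6, 12, 14] and are of two kinds. The cycle, odd wheel, odd bicycle wheel and 2-chorded odd cycle inequalities have coefficients $0$ and $\pm1$. The clique, 2-partition, weighted $(s,T)$ and hypermetric inequalities are supported on cliques. So are the psd inequalities introduced in [10].

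### 2.2 Complete descriptions

The polytope $P^{xy}(G,2)$ is affinely equivalent to the Boolean quadric polytope of $G$. For series-parallel $G$, it has a description with edge coefficients $0$ and $\pm1$ [1, 15].

Chopra [4] showed that cycle inequalities and bounds describe $P^y(G,n)$ for series-parallel $G$. Every contraction of such a graph is 3-colourable, so they also describe $P^y(G,k)$ for all $k\ge3$. The large coefficients found below are therefore due to the presence of the node variables.

For fixed $k$ and bounded treewidth, $P^{xy}(G,k)$ has an extended formulation of linear size (see [2, 17]). Our results concern descriptions in the original variables.

### 2.3 Large coefficients

Facets with arbitrarily large coefficients are familiar on complete graphs [7, 14], but we know of no earlier example for $P^{xy}(G,k)$ on graphs of treewidth two. Průša and Werner [16] encode arithmetic in the LP relaxation of a labelling problem. Borgwardt *et al.* [3] find exponentially large entries in the circuits of an LP relaxation of graph colouring. Both results concern relaxations, whereas ours concern the integer hull.

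Our validity proofs use reparameterisation, a standard device for graphical models [17]. The bounded-circumference argument follows the method used for integer programs of bounded dual treedepth (see [13]). We also use a Ramsey argument of Galvin, Rival and Sands [11], in the ordered form found in Duron *et al.* [9].

## 3 The Lower Bounds

After two general lemmas, we treat fans in Subsection 3.2 and cycles in Subsection 3.3.

### 3.1 Heights and roots

Viewed as a function of the colouring, an affine function on $P^{xy}(G,k)$ has the form
$$f(\sigma)=\sum_{v\in V}\alpha_v(\sigma_v)+\sum_{uv\in E}\beta_{uv}[\sigma_u\ne\sigma_v].$$
We call $\beta$ its *edge vector*. It is determined by $f$, as one sees by varying the colours of two adjacent nodes.

We call $f$ *valid* if $f\ge0$, and a *root* of $f$ is a colouring on which it vanishes. A *facet function* is a valid $f$ for which $f\ge0$ defines a facet. Each facet has one facet function, up to positive scaling.

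**Definition 1** *Scale a facet function so that its edge vector is zero or consists of coprime integers. The "height" of the facet is the largest absolute value of an entry of this vector. The largest height of a facet of $P^{xy}(G,k)$ is denoted by $\eta(G,k)$.*

**Lemma 1** *Let $f$ be valid, and let $\lambda$ be a linear form that is positive on the edge vector of $f$. Then some facet function vanishes on all roots of $f$ and has an edge vector on which $\lambda$ is positive.*

**Proof.** By Farkas' lemma, $f$ is the sum of a non-negative constant and some facet functions. Each summand vanishes on all roots of $f$, and $\lambda$ is positive for at least one of them. $\square$

**Lemma 2** *Let $H$ be obtained from $G$ by deleting nodes and contracting edges, with loops removed and parallel edges merged. Let $2\le k'\le k$. For every facet function of $P^{xy}(H,k')$, with edge vector $\beta$, there is a facet function of $P^{xy}(G,k)$ in which the coefficients of the edges merged into $e$ sum to $\beta_e$, for each edge $e$ of $H$.*

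**Proof.** Consider the colourings of $G$ that use only colours $1,\dots,k'$, give colour 1 to the deleted nodes, and are constant on each contracted set. They span a face of $P^{xy}(G,k)$ that is affinely equivalent to $P^{xy}(H,k')$. Each facet of this face is its intersection with a facet of $P^{xy}(G,k)$. Hence the given function is the restriction of a facet function.

In this restriction, edges incident on deleted nodes contribute only node terms and constants. Edges inside contracted sets contribute nothing. $\square$

It therefore suffices to construct a valid function whose roots force an exponential recurrence on the edge coefficients.

### 3.2 Fans

**Theorem 1** *Let $k\ge3$, $t\ge1$ and $n\ge4t+10$. Then $P^{xy}(F_n,k)$ has a facet function in which $t$ of the rim edges have the coefficients $1,3,\dots,3^{t-1}$. In particular, $\eta(F_n,k)\ge3^{t-1}$.*

**Proof.** By Lemma 2, we may assume that $k=3$ and $n=4t+10$. Let $h$ be the hub. The *state* of a rim node $v$ is the pair $(\sigma_h,\sigma_v)$. We abbreviate the state $(c,a)$ to $ca$.

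Call a $3\times3$ matrix $M$ *trivial* if $M(c,a)=r_c+s_a+\delta[c=a]$ for some vectors $r,s$ and scalar $\delta$. In that case, $M(\sigma_h,\sigma_v)$ is an affine function for each rim node $v$. Write $M\equiv M'$ if $M-M'$ is trivial. Let $U_{ca}$ be the matrix with a single 1, in position $(c,a)$. The *mirror image* of a matrix or state is obtained by interchanging colours 1 and 2 in both coordinates.

Taking $r=(0,-2,-1)$, $s=(-1,1,0)$ and $\delta=1$ shows that
$$U_{12}-3U_{21}\equiv2(U_{23}+U_{31}).\tag{1}$$
We also need the matrices
$$M_1=\begin{pmatrix}0&2&2\\1&0&2\\1&1&1\end{pmatrix},\qquad M_2=\begin{pmatrix}0&2&0\\1&0&0\\2&2&0\end{pmatrix},\qquad M_3=M_4=\begin{pmatrix}1&1&0\\0&1&0\\0&0&1\end{pmatrix}.$$
Each satisfies $M_i\equiv U_{12}$. For $M_1$, take $r=0$, $s=(1,1,2)$ and $\delta=-1$. For $M_2$, take $r=(0,0,1)$, $s=(1,1,0)$ and $\delta=-1$. Finally, $M_3-U_{12}$ is the identity matrix.

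*The valid function.* Orient the rim and divide it into blocks $0,\dots,t+1$ of four edges each. For even $j$, label the edges of block $j$ with $3^jM_1,\dots,3^jM_4$, in order. For odd $j$, use the mirror images of these matrices. An edge from $u$ to $v$, whose label $M$ has largest entry $\mu$, contributes the term
$$\mu[\sigma_u\ne\sigma_v]+M(\sigma_h,\sigma_u)-M(\sigma_h,\sigma_v).\tag{2}$$
Some rim nodes $v$ contribute a further term $N(\sigma_h,\sigma_v)$:

- At the first node, $N=U_{22}+U_{32}$.
- Between blocks $j$ and $j+1$, $N=2\cdot3^j(U_{23}+U_{31})$, mirrored if $j$ is odd.
- At the last node, $N=3^{t+1}U_{12}$, mirrored if $t+1$ is odd.

Let $f$ be the sum of all these terms. Each term is non-negative. At each rim node, $N$ plus the outgoing label minus the incoming label is trivial, where absent matrices count as zero. Between blocks, this is (1). At the other nodes, it follows from $M_i\equiv U_{12}$ and the triviality of $U_{12}+U_{22}+U_{32}$. Thus $f$ is affine and valid.

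*The roots.* Call a sequence of states along part of the rim, with a common hub colour, *legal* if all terms on that part vanish. A legal sequence avoids the states with $N>0$. By (2), it can hold its state across any edge. In an even block, it can change state exactly as follows:

| Edge | Legal changes |
|---|---|
| first | $11\to12,\ 11\to13,\ 22\to23$ |
| second | $11\to12,\ 13\to12,\ 33\to31,\ 33\to32$ |
| third, fourth | $13\to11,\ 13\to12,\ 21\to22,\ 23\to22,\ 31\to33,\ 32\to33$ |

In an odd block, the mirror images apply.

For $1\le j\le t$, let $e_j=u_jv_j$ be the third edge of block $j$. Every state at $u_j$ can be reached legally from the first node. Indeed, $11$, $33$, $12$ and $21$ can be held from the start. State $22$ can be reached from $21$ in block 0 and then held. The remaining four states can be reached from $11$, $22$ and $33$ on the first two edges of block $j$.

Likewise, every state at $v_j$ can be continued legally to the last node. The states $11$, $22$ and $33$ can be held to the end. For even $j$, the fourth edge takes every other state except $12$ to one of these. State $12$ can be held into block $j+1$, where it can change to $11$. The case of odd $j$ is the mirror image.

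*The recurrence.* Let $g$ be any affine function vanishing on the roots of $f$. Write
$$g(\sigma)=\sum_v\Theta_v(\sigma_h,\sigma_v)+\sum_{uv}\gamma_{uv}[\sigma_u\ne\sigma_v],$$
where the sums run over the rim and each $\Theta_v$ is trivial. Put $\gamma_j=\gamma_{e_j}$.

Consider the sum of the terms of $g$ up to and including $u_j$, on a legal sequence ending in state $ca$. All such sequences have a common continuation to a root. Hence the sum depends only on $ca$, and we denote it by $\Phi_j(c,a)$.

Suppose that $ca\to cb$ is a legal change on $e_j$. Compare two roots that agree from $v_j$ onwards, with state $cb$ at $v_j$, and that have states $ca$ and $cb$ at $u_j$. This gives $\Phi_j(c,b)=\Phi_j(c,a)+\gamma_j$. For even $j$, it follows that each row of $\Phi_j-\gamma_jM_3$ is constant. Hence $\Phi_j\equiv\gamma_jU_{12}$ for even $j$, and $\Phi_j\equiv\gamma_jU_{21}$ for odd $j$.

Now let $j<t$ be even. Every state except $23$ and $31$ can be held from $u_j$ to $u_{j+1}$. Outside these two positions, $\Phi_{j+1}-\Phi_j$ therefore agrees with a sum of matrices $\Theta_v$. So, outside these positions, $\gamma_{j+1}U_{21}-\gamma_jU_{12}$ agrees with a trivial matrix. The matrix
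$$Z=\begin{pmatrix}-1&3&-2\\1&-1&0\\0&-2&2\end{pmatrix}$$
vanishes in both positions. Its row sums, column sums and trace are zero, so it is orthogonal to all trivial matrices. Taking inner products with $Z$ gives $\gamma_{j+1}=3\gamma_j$. The mirror image of $Z$ gives the same equation for odd $j$.

The coefficient of $e_1$ in $f$ is positive. By Lemma 1, we can choose $g$ to be a facet function with $\gamma_1=1$. $\square$

### 3.3 Cycles

A cycle has no hub, so we need a different mechanism. We place four colours on a line and regard a colouring as a route along that line. Routes that cross from one end to the other force certain coefficients to behave like distances. Further routes then force these distances to double.

**Theorem 2** *Let $k\ge4$, $t\ge2$ and $n\ge8t+11$. Then there are edges $e_0,\dots,e_t$ of $C_n$ and a facet function of $P^{xy}(C_n,k)$, with edge vector $\gamma$, such that*
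$$\gamma_{e_j}-\gamma_{e_0}=2^{j-1}\qquad(j=1,\dots,t).$$
*The edges can be chosen to avoid any one prescribed node. In particular, $\eta(C_n,k)\ge2^{t-2}$.*

**Proof.** By Lemma 2, we may assume that $k=4$ and $n=8t+11$. Name the colours $L,R,A,B$, and put $D=2^{t+3}$. For distinct colours $a,b$, let
$$\psi_{ab}(c,c')=2[c\ne c']-[c=a]+[c=b]+[c'=a]-[c'=b].$$
This is zero if $c=c'$ or $(c,c')=(a,b)$, and at least 1 otherwise.

*Pieces.* A *layout* $p$ gives each colour a position on the real line, with $p(L)=-D$, $p(R)=D$ and $p(A),p(B)\in[0,2^{t+1}]$. We use three types of directed edge. Each has a layout, and a cost depending on the colours $c,c'$ of its tail and head.

- A *link* $a\to b$ has cost $|p(a)-p(b)|\,[c\ne c']+2D\,\psi_{ab}(c,c')$.
- Let $\{W,W'\}=\{A,B\}$ and $q=p(W)$. An *entry* for $W$ has cost $(2D+2q)[c\ne c']+\theta(c)-\theta(c')$, where $\theta(L)=q$, $\theta(R)=-q$, $\theta(W)=D+2q$ and $\theta(W')=0$.
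- An *exit* for $W$ has the cost of an entry, with $c$ and $c'$ interchanged.

Explicitly, the cost of an entry is:

| | $c'=L$ | $c'=R$ | $c'=W$ | $c'=W'$ |
|---|---|---|---|---|
| $c=L$ | $0$ | $2D+4q$ | $D+q$ | $2D+3q$ |
| $c=R$ | $2D$ | $0$ | $D-q$ | $2D+q$ |
| $c=W$ | $3D+3q$ | $3D+5q$ | $0$ | $3D+4q$ |
| $c=W'$ | $2D+q$ | $2D+3q$ | $D$ | $0$ |

Every edge costs at least $|p(c)-p(c')|$. We call a colouring *tight* if equality holds on each of its edges. Equality holds when $c=c'$, and also for the following changes:

- $a\to b$, on a link $a\to b$;
- $L\to W$, $R\to W$ and $R\to L$, on an entry for $W$, and also $L\to R$ if $q=0$;
- $W\to L$, $W\to R$ and $L\to R$, on an exit for $W$.

A *move* of $W$ from $q$ to $q'$ is an exit for $W$ with $p(W)=q$, followed by an entry for $W$ with $p(W)=q'$. The other positions stay fixed. The middle node costs $|q-q'|$ if it has colour $W$, and nothing otherwise.

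*The main path.* We concatenate pieces, starting with $p(A)=2$ and $p(B)=1$, and changing the layout only in moves. The path opens with a link $L\to R$, an entry for $A$ and an entry for $B$.

Next come stages $1,\dots,t$. Stage $j$ starts with $p(A)=2^j$ and $p(B)=2^{j-1}$, and has five steps:

1. a link $A\to B$;
2. a move of $B$ to $0$;
3. a move of $B$ to $2^j$;
4. a link $B\to A$;
5. a move of $A$ to $2^{j+1}$.

Stage $t+1$ consists of step 1 alone. The path ends with an exit for $A$, an exit for $B$ and a link $R\to L$. It has $8t+7$ edges. The end-nodes of the steps are called *joints*.

A colouring of the main path traces a route on the line, through the successive positions of its colours. At the middle node of a move, the route passes from the old position of that node's colour to the new one. The total cost is an affine function of the colouring. It is at least the length of the route, with equality exactly when the colouring is tight.

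Call a colouring *rightward*, *leftward* or *neutral* if its first and last colours are $(L,R)$, $(R,L)$ or $(A,B)$, respectively. A rightward colouring costs at least $2D$, with equality if and only if it is tight and its route never goes left. The symmetric statement holds for leftward colourings.

For $1\le j\le t+1$, let $\tau_j$ be the neutral colouring whose only change is at step 1 of stage $j$. On the part where they differ, $\tau_j$ pays $2^{j-1}+2^{j-1}+2^j$, while $\tau_{j+1}$ pays $2^j+2^j$. So all the $\tau_j$ have the same cost, namely $\Lambda=3\cdot2^t-2$.

No neutral colouring is cheaper. One that uses $L$ or $R$ costs at least $D-2>\Lambda$. A change between $A$ and $B$ costs at least $D$, unless it follows a link in its stated direction. It remains to consider a colouring that follows some $\tau_i$ and then changes back to $A$ in a stage $j\ge i$. Up to that point it has paid as much as $\tau_j$, namely $(2^j-2)+2^{j+1}$. Holding $A$ from the start would have cost only $2^j-2$, so this colouring is not optimal.

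*Closing the cycle.* Join the last node $w_0$ of the main path to its first node $w_4$ by a path $w_0,\dots,w_4$. Let $(c_i,c_i')$, for $i=1,\dots,4$, be $(B,A)$, $(L,B)$, $(R,L)$, $(B,R)$. Put
$$\Psi(\sigma)=[\sigma_{w_0}=A]+\sum_{i=1}^4\Big(\psi_{c_ic_i'}(\sigma_{w_{i-1}},\sigma_{w_i})+[\sigma_{w_i}=c_i]\Big).$$
This is a non-negative integer. It is zero exactly when $w_0,\dots,w_4$ are coloured $RRRLL$, $LLBBR$ or $BAAAA$. These patterns complete the rightward, leftward and neutral colourings, respectively. Since costs are non-negative and $\Lambda\le2D$, the affine function
$$f(\sigma)=\operatorname{cost}(\sigma)-2D\,[\sigma_{w_4}\in\{L,R\}]-\Lambda\,[\sigma_{w_4}=A]+2D\,\Psi(\sigma)$$
is valid. After completion, the $\tau_j$ are roots. So are the rightward and leftward colourings of cost $2D$, which we call *rightward roots* and *leftward roots*.

At each joint, every colour occurs in a rightward root and in a leftward root. For $W\in\{A,B\}$, change to $W$ at the last entry for $W$ before the joint, and leave it at the next exit for $W$. For $L$ and $R$, make a single change between them, either among the first three edges or among the last three.

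*The recurrence.* Let $g$ be any affine function vanishing on the roots of $f$, with edge vector $\gamma$. For a joint $v$, consider the sum of the terms of $g$ on the main path, up to and including $v$. Two rightward roots with the same colour at $v$ can be spliced there to give another. Hence the sum has the same value $g_v^+(c)$ on all rightward roots with colour $c$ at $v$. Define $g_v^-(c)$ in the same way from leftward roots, and put
$$\pi_v=\tfrac12(g_v^+-g_v^-),\qquad m_v=\tfrac12(g_v^++g_v^-).$$

Let $\rho$ be a colouring of one step, which runs from joint $u$ to joint $v$. Define $\hat g(\rho)$ as the sum of the terms of $g$ on that step, excluding the node term of $u$, plus $m_u(\rho_u)-m_v(\rho_v)$.

If $\rho$ is tight and never goes left, it extends to a rightward root. If it is tight and never goes right, it extends to a leftward root. Therefore
$$\hat g(\rho)=\begin{cases}\pi_v(\rho_v)-\pi_u(\rho_u)&\text{in the first case,}\\ \pi_u(\rho_u)-\pi_v(\rho_v)&\text{in the second case.}\end{cases}\tag{3}$$
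If $\rho$ is tight and its route is stationary, both cases apply. Then $\hat g(\rho)=0$ and $\pi_u(\rho_u)=\pi_v(\rho_v)$.

It follows that $\pi(c)$ changes only in moves of $c$, and that $\pi(A)=\pi(B)$ at step 4 of each stage. Adding one constant to all the values $\pi_v(c)$ preserves (3). We may thus assume that $\pi(L)=-\Delta$ and $\pi(R)=\Delta$ at every joint, for some $\Delta$.

Consider a move of $W$ that ends at joint $v$, and let $e$ be its entry edge. In the following combination, all terms cancel except one copy of $\gamma_e$. Using (3), we obtain
$$\gamma_e=\hat g(LLW)+\hat g(RRL)-\hat g(RRW)-\hat g(LLL)=2\Delta+2\pi_v(W).\tag{4}$$
If the move is to position 0, then $LLR$ is also tight. Interchanging $L$ and $R$ in the combination gives $\gamma_e=2\Delta-2\pi_v(W)$. So $\pi_v(W)=0$ after such a move.

Let $a_j$ and $b_j$ be the values of $\pi(A)$ and $\pi(B)$ at the start of stage $j$. For $j\le t$, we have shown that $\pi(B)$ passes from $b_j$ to $0$ and then to $b_{j+1}=a_j$.

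The roots $\tau_j$ and $\tau_{j+1}$ differ only strictly between the start of stage $j$ and the end of step 1 of stage $j+1$. Their sums of $\hat g$ over these steps are therefore equal. By (3),
$$(a_j-b_j)+b_j+a_j=(a_{j+1}-a_j)+(a_{j+1}-b_{j+1}).$$
Hence $a_{j+1}=2a_j$.

Let $e_0$ be the entry edge in step 2 of stage 1. For $1\le j\le t$, let $e_j$ be the entry edge in step 3 of stage $j$. By (4),
$$\gamma_{e_j}-\gamma_{e_0}=2a_j=2^{j-1}(\gamma_{e_1}-\gamma_{e_0}).$$
In $f$, the coefficient of $e_1$ exceeds that of $e_0$ by 4. By Lemma 1, we can choose $g$ to be a facet function with $\gamma_{e_1}-\gamma_{e_0}=1$.

No $e_j$ meets $w_2$, and rotating the cycle takes $w_2$ to any prescribed node. In any positive scaling with integer edge coefficients, those of $e_t$ and $e_0$ differ by at least $2^{t-1}$. This gives the bound on $\eta$. $\square$

## 4 Implications

We first apply the lower bounds to projected inequalities. We then show that the bounds are tight, and characterise the classes with bounded height.

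### 4.1 The limits of projection

**Corollary 1** *Let $G=F_n$ and $k\ge3$, or let $G=C_n$ and $k\ge4$. Consider valid inequalities for $P^y(G^k,k)$ with integer coefficients. If their projections, together with the equations $\sum_cx_{vc}=1$, describe $P^{xy}(G,k)$, then one of them has a coefficient of absolute value $2^{\Omega(n)}$ on an edge of $G$.*

**Proof.** One projection must define the facet in Theorem 1 or Theorem 2, and projection preserves the coefficients on $E$. $\square$

For $t\ge4$, our facets have at least four distinct non-zero edge coefficients. None of them belongs to a family from Subsection 2.1. Those families either have coefficients $0$ and $\pm1$, or are supported on a clique and so involve at most three edges of a fan or cycle.

### 4.2 Upper bounds

**Theorem 3** *Fix $k\ge2$.*

*(a) For each $w$, there is a constant $b$ such that $\eta(G,k)\le b^n$ whenever $G$ has treewidth at most $w$.*

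*(b) For each $\ell$, there is a constant $b$ with the following property. If $G$ has circumference at most $\ell$, then each facet of $P^{xy}(G,k)$ is defined by an integer inequality in which the absolute values of the coefficients and right-hand side sum to at most $b$.*

**Proof.** See Appendix A. $\square$

Fans and cycles have treewidth two, so Theorems 1–3 give the following.

**Corollary 2** *We have $\eta(F_n,k)=2^{\Theta(n)}$ for each fixed $k\ge3$, and $\eta(C_n,k)=2^{\Theta(n)}$ for each fixed $k\ge4$.*

The fan example is extremal in two further respects. Treewidth two cannot be lowered to one, by Theorem 3(b). On graphs of treewidth two, three colours cannot be lowered to two, by Subsection 2.2.

### 4.3 Classes with bounded height

A long cycle in an arbitrary graph may have many chords. To deal with these, we need two more lemmas.

**Lemma 3** *For $t\ge3$, the polytope $P^{xy}(K_{t+1},3)$ has a facet function with edge coefficients $-1$ and $t-2$ on two of its edges.*

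**Proof.** Let $s$ be one node and $T$ the set of the others. We use the function given by a weighted $(s,T)$ inequality of Oosten *et al.* [14]:
$$f=\sum_{\{u,v\}\subseteq T}y_{uv}-(t-2)\sum_{v\in T}y_{sv}+\binom{t-1}{2}.$$
If $r$ nodes of $T$ have the colour of $s$, then $f\ge\frac12(r-t+2)(r-t+1)\ge0$. From a constant colouring, we obtain a root by recolouring one node of $T$, or by giving two nodes of $T$ two different new colours.

Let $g$ be an affine function vanishing on these roots, with node terms $\alpha$ and edge vector $\gamma$. Let $g_c$ be its value on the constant colouring $c$. Recolouring $u\in T$ from $c$ to $c'$ gives
$$g_c+\alpha_u(c')-\alpha_u(c)+\sum_{v\ne u}\gamma_{uv}=0.\tag{5}$$
Recolouring both $u$ and $v$ then gives $\gamma_{uv}=-g_c$ for $u,v\in T$. Hence $g_c$ has a value $\lambda$ independent of $c$.

Adding (5) to the same equation with $c$ and $c'$ interchanged gives $\gamma_{us}=(t-2)\lambda$. For $f$ we have $\lambda=1$, so Lemma 1 applies. $\square$

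**Lemma 4** *For each $r\ge1$, every graph of sufficiently large circumference contains one of the following:*

- *a subgraph $K_{r,r}$, not necessarily induced;*
- *an induced path $Q$ with at least $r$ edges, together with a connected node set $X$ that is disjoint from $Q$ and contains a neighbour of each end of $Q$.*

**Proof.** This follows from the argument in [9, 11]. Details are in Appendix B. $\square$

**Theorem 4** *Fix $k\ge4$, and let $\mathcal G$ be any class of graphs. The following are equivalent:*

1. *$\eta(G,k)$ is bounded for $G\in\mathcal G$.*
2. *The graphs in $\mathcal G$ have bounded circumference.*
3. *Up to renaming nodes, a finite list of integer inequalities defines all facets of all the polytopes $P^{xy}(G,k)$ with $G\in\mathcal G$.*

*The same holds for $k=3$ if all graphs in $\mathcal G$ are chordal.*

**Proof.** Theorem 3(b) shows that condition 2 implies condition 3, which clearly implies condition 1. Suppose that condition 2 fails. Take $r$ large, and apply Lemma 4, with parameter $r^2$, to a suitable $G\in\mathcal G$.

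In the first outcome, $G$ contains $K_{r+1,r+1}$. Contract a perfect matching of this subgraph and delete all other nodes. We obtain $K_{r+1}$, and each of its edges comes from at most four edges of $G$. Lemmas 2 and 3 give $\eta(G,k)\ge(r-2)/4$.

In the second outcome, contract $X$ to a node $h$, and delete everything except $h$ and $Q$. Both ends of $Q$ are adjacent to $h$. Either $h$ has more than $r$ neighbours on $Q$, or two consecutive neighbours are at least $r$ edges apart.

In the former case, contract all but one edge between each pair of consecutive neighbours. This gives a fan on more than $r$ nodes. In the latter case, deleting nodes gives a cycle through $h$ on more than $r$ nodes.

Since $Q$ is induced, each remaining edge that avoids $h$ comes from exactly one edge of $G$. By Lemma 2, the coefficients specified in Theorem 1 or Theorem 2 therefore occur in a facet function of $P^{xy}(G,k)$. Thus $\eta(G,k)\ge2^{\Omega(r)}$. As $r$ was arbitrary, condition 1 fails.

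Only the cycle case needs $k\ge4$. It cannot occur when $G$ is chordal, since node deletion and edge contraction preserve chordality. $\square$

## 5 Concluding Remarks

For fixed $k\ge4$, projected inequalities with bounded integer coefficients can describe the node-and-edge polytopes of a class only if its circumference is bounded. Exponentially large coefficients are already necessary on cycles, and on fans they are necessary from $k=3$ onwards.

We have not determined whether $\eta(C_n,3)$ is bounded. If it is, then Theorem 4 does not extend to arbitrary classes when $k=3$. It would also be interesting to find the exact exponential growth rates in Corollary 2, and explicit lists of facets for small circumference.

## A Proof of Theorem 3

Suppose that we have a rooted forest on $V$ and, for each node $v$, a *bag* $S_v\ni v$ of at most $d$ nodes, such that:

- $S_v\setminus\{v\}$ lies in the bag of the parent of $v$, and is empty if $v$ has no parent;
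- every edge of $G$ lies in a bag.

Each bag $S_v$ then consists of ancestors of $v$. (We count a node among its own ancestors and descendants.) If $G$ has treewidth $w$, an elimination ordering gives such a structure with $d=w+1$. A depth-first search forest gives another, in which $S_v$ contains all ancestors of $v$.

Every valid $f$ can be written as
$$f(\sigma)=\sum_{v\in V}z_v(\sigma|_{S_v}),\qquad z\ge0.\tag{6}$$
To see this, assign each term of $f$ to a bag containing its nodes, and process the forest from the leaves upwards. At $v$, subtract from the current function its minimum over $\sigma_v$, and pass that minimum to the parent, if there is one.

This leaves non-negative functions $z_v$ and a constant. Choosing colours from the top down, we can make all the $z_v$ vanish together. So the constant is non-negative, and it can be absorbed into any $z_v$.

We next describe when a sum of the form (6) is affine. Every function of the colouring has a unique expansion in the monomials $\prod_{u\in S}x_{u,c_u}$, with $S\subseteq V$ and all $c_u<k$. In the expansion of $y_{uv}$, the coefficient of $x_{uc}x_{vc'}$ is $1+[c=c']$. A function is therefore affine if and only if:

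- the coefficients vanish whenever $|S|\ge2$ and $S$ is not an edge;
- for each edge $uv$, the coefficients $\mu(c,c')$ of $x_{uc}x_{vc'}$ satisfy $2\mu(c,c')=(1+[c=c'])\,\mu(1,1)$.

Each monomial coefficient in (6) is a combination of entries of $z$ with multipliers $0$ and $\pm1$. The conditions above are thus homogeneous equations in $z$, with integer coefficients of absolute value at most 4. Each entry of $z$ occurs in at most $k^d$ of them.

Only sets $S$ contained in a bag give non-trivial equations. Assign the equations for such a set to its deepest node $u$. Then $S\subseteq S_u$, so $u$ receives at most $k^d$ equations. They involve only the $z_v$ for descendants $v$ of $u$.

Let $K$ be the cone defined by these equations and $z\ge0$. Its image under (6) is the cone of valid functions. A facet function spans an extreme ray of that image. Hence any generating set of $K$ has a member $z$ that maps to a positive multiple $f$ of the facet function.

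If this $z$ is integral, then $2f$ is an integer combination of the constant 1, the $x_{vc}$ with $c<k$, and the $y_e$. The absolute values of its coefficients sum to at most $\|z\|_1$ times a constant depending on $k$ and $d$. It remains to find small integer generators of $K$.

(a) The system has at most $nk^d$ columns, each of Euclidean norm at most $4k^{d/2}$. By Cramer's rule and Hadamard's inequality, each extreme ray of $K$ has an integer generator with entries at most $(4k^{d/2})^{nk^d}$. This is $2^{O(n)}$ for fixed $k$ and $w$.

(b) We first reduce to a single block. Suppose that $G$ is the union of two subgraphs sharing only the node $v$, and split a valid function accordingly as $f_1+f_2$. Let $m(c)$ be the minimum of $f_1$ subject to $\sigma_v=c$. Then $f_1-m(\sigma_v)$ and $f_2+m(\sigma_v)$ are both affine and valid. Disjoint unions are handled in the same way, with a constant $m$. Hence a facet function involves only one block of $G$, and spans an extreme ray of the cone of valid functions for that block.

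By Dirac [8], a 2-connected graph with a path of length $p$ has a cycle of length at least $\sqrt p$. Each block therefore has a depth-first search tree with at most $d$ levels, where $d$ depends only on $\ell$. We use this tree.

Let $K_u$ be the cone in the variables of the descendants of $u$, defined by non-negativity and the equations assigned to those descendants. It is obtained by taking the product of an orthant with the cones of the children of $u$, and then imposing at most $k^d$ equations.

A product of cones is generated by the generators of its factors, so taking products does not increase their norms. Now suppose that a cone has integer generators of $\ell_1$-norm at most $N$, and impose an equation $a^Tz=0$ with $a$ integral and $\|a\|_\infty\le4$. The new cone is generated by the old generators that satisfy the equation, together with the vectors
$$(a^Tz)z'-(a^Tz')z,$$
where $z,z'$ are old generators with $a^Tz>0>a^Tz'$. All of these have norm at most $8N^2$.

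Starting from $N=1$, we apply this bound at most $dk^d$ times. The result depends only on $k$ and $\ell$. $\square$

## B Proof of Lemma 4

Number the nodes of a long cycle $0,1,\dots,N$ in order. Call a path on nodes from $\{1,\dots,N\}$ *increasing* if its numbers increase. It suffices to find $K_{r,r}$ or an induced increasing path with at least $r$ edges. Indeed, if such a path runs from $i$ to $j$, the cycle nodes outside the interval $[i,j]$ form the required set $X$.

Suppose that there is no such path. For $1\le i<j\le N$, choose a shortest increasing path $Q_{ij}$ from $i$ to $j$. It is induced, so it has at most $r$ nodes.

Label each quadruple $i<j<i'<j'$ with a pair $(s,s')$ such that the $s$th node of $Q_{ij}$ is adjacent to the $s'$th node of $Q_{i'j'}$. Use the label 0 if there is no such pair. There are at most $r^2+1$ labels. For large $N$, Ramsey's theorem gives nodes $i_1<\dots<i_{4r}$ whose quadruples all have the same label.

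Put $Q_a=Q_{i_ai_{a+1}}$. If the common label is 0, no edge joins $Q_a$ to $Q_b$ when $b\ge a+2$. A shortest increasing path from $i_1$ to $i_{4r}$, using only nodes of these paths, is then induced and has at least $4r-2$ edges. This is a contradiction.

So the common label is a pair $(s,s')$. The $2r$ paths $Q_1,Q_3,\dots,Q_{4r-1}$ are disjoint. The $s$th nodes of the first $r$ of them and the $s'$th nodes of the last $r$ form a $K_{r,r}$. $\square$
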